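# Ordinal Pattern Dependence with Growing Pattern Length under Long-Range Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nüßgen and Schnurr proved a non-central limit theorem for the frequency of coincident ordinal patterns of a fixed length $h$ in two time series with long-range dependent Gaussian increments. Under an additional spectral bound, we let $h$ grow with the sample size $n$ and determine how far their result extends. If the coincidence probability is $n^{-\theta+o(1)}$ and $d$ is the larger memory parameter, the non-central approximation holds for $\theta<4d-1$. For $4d-1<\theta<1$ the estimator is asymptotically normal, and for $\theta>1$ no coincidence is observed. For equal memory parameters we also find the asymptotics of the coincidence probability and of the coefficients in the limit. The non-central limit for long patterns is then a single Rosenblatt process, with an explicit positive factor that depends only on $d$.

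**Highlights**

- The non-central limit theorem is extended to growing pattern lengths, up to a sharp threshold.
- At the threshold an independent normal component appears, and beyond it this component dominates.
- For equal memory parameters the limit is non-degenerate and does not depend on the cross-correlations.

## 1. Introduction

An ordinal pattern records how consecutive observations are ranked (Bandt and Pompe, 2002). Limit theorems for pattern frequencies in one time series were obtained by Sinn and Keller (2011) and Betken et al. (2021) for Gaussian models, and by Betken, Micali and Schmidt-Hieber (2025) for linear increments. Schnurr (2014) proposed measuring the dependence between two series through the probability $p_h$ that their patterns of length $h$ agree. The relative frequency $\hat p_n$ of this event was studied by Schnurr and Dehling (2017) under short-range dependence.

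Long-range dependence was treated by Nüßgen and Schnurr (2021); see also Nüßgen (2021). For Gaussian increments with larger memory parameter $d\in(\frac14,\frac12)$, their main theorem states that $n^{1-2d}(\hat p_n-p_h)$ converges to a weighted sum of Rosenblatt-type variables.

These results keep $h$ fixed. The general non-central limit theorems of Arcones (1994) and Düker, Ruiz-Medina and Zoubouloglou (2026) likewise concern one fixed functional. Two difficulties arise when $h$ grows. First, $p_h$ tends to zero, and the usual reduction principle bounds the error in terms of $\sqrt{p_h}$, while the leading term is roughly proportional to $p_h$. Second, the weights in the limit are $2h$-dimensional Gaussian integrals, evaluated by Nüßgen and Schnurr for $h=1$ only. Hermite rank two does not guarantee that they are non-zero.

Theorem 3.1 resolves the first difficulty, including mixed cases of short and long memory. Theorem 3.2 resolves the second for equal memory parameters. In that case the two combine to give
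$$
\frac{(n/h)^{1-2d}}{p_h\log(1/p_h)}\,(\hat p_n-p_h)\xrightarrow{\mathcal D}\frac{B(1-d,1-d)\sin(\pi d)}{\pi\sqrt{d(4d-1)}}\;R(1),
$$
where $B$ is the beta function and $R(1)$ is standard Rosenblatt. This holds for $h=h_n\to\infty$ up to an explicit multiple of $(\log n/\log\log n)^{1/(1-2d)}$, and the multiple cannot be increased.

The proofs use several known ideas. The moment calculation adapts the diagram method of Taqqu (1977) and Breuer and Major (1983) to rare events. A similar competition between long memory and rarity occurs for tail empirical processes (Kulik and Soulier, 2011). The analysis of $p_h$ rests on entropic repulsion, the phenomenon that a Gaussian field conditioned to be positive is lifted to a high level, at a cost given by a capacity. See Bolthausen, Deuschel and Zeitouni (1995), Dembo and Mukherjee (2017) and, for sharp results on scalar stationary fields, Feldheim, Feldheim and Muirhead (2026). Our event is bivariate and non-convex, so we must also show that one sign is selected along the window. Related freezing results for the planar free field are due to Korzhenkova and Sepúlveda (2025) and Pei (2026).

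Section 2 fixes the assumptions, and Section 3 contains the results. Section 4 applies them to fractional Gaussian noise, and Section 5 lists what remains open. The longer proofs are in the Technical Appendix.

## 2. Mathematical framework

Let $Y_j=(Y_j^{(1)},Y_j^{(2)})^t$, $j\in\mathbb Z$, be a centered stationary Gaussian process with unit variances. Write $r^{(a,b)}(k)=\mathbb E\,Y_0^{(a)}Y_k^{(b)}$. The following condition includes the long-range dependence assumption of Nüßgen and Schnurr.

**(L)** We have $r^{(a,b)}(k)=(L_{a,b}+o(1))k^{d_a+d_b-1}$ as $k\to\infty$, with $d:=\max(d_1,d_2)\in(\frac14,\frac12)$. With $P^*=\{a:d_a=d\}$, the matrix $L=(L_{a,b})_{a,b\in P^*}$ is symmetric and positive definite.

We normalize the spectral density matrix $F$ by
$$
\operatorname{Var}\sum_j v_j^tY_j=\frac1{2\pi}\int_{-\pi}^{\pi}\hat v(\lambda)^*F(\lambda)\hat v(\lambda)\,d\lambda,\qquad \hat v(\lambda)=\sum_jv_je^{-ij\lambda}.
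$$
To obtain estimates that are uniform in $h$, we add a condition which is not assumed in the theorem for fixed $h$.

**(R)** The density $F$ exists, and $c\lambda^2\,\mathrm{Id}\le F(\lambda)\le C\lambda^{-2}\,\mathrm{Id}$ for $0<|\lambda|\le\pi$.

Here and below, $c$ and $C$ are positive constants that may change from line to line. Condition (R) allows one component to be short-range dependent or antipersistent. For explicit constants we use the spectral form of long-range dependence, which implies (R).

**(F)** We have $d_1=d_2$. The density $F$ is continuous and positive definite on the circle except at $0$, and $|\lambda|^{2d}F(\lambda)\to\gamma_dL$ as $\lambda\to0$, where $\gamma_d=2\Gamma(2d)\cos(\pi d)$.

The constant is the one consistent with (L), since $|x|^{2d-1}$ has Fourier transform $\gamma_d|\lambda|^{-2d}$.

For $t\in[0,1]$ define the random matrix
$$
Z_n(t)=\Big(n^{-2d}\sum_{j=1}^{\lfloor nt\rfloor}\big(Y_j^{(a)}Y_j^{(b)}-r^{(a,b)}(0)\big)\Big)_{a,b\in P^*}.
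$$
Let $R$ be the Rosenblatt process with self-similarity index $2d$ and $\operatorname{Var}R(1)=1$. We use the following classical facts.

**Theorem 2.1** (Taqqu, 1975; Arcones, 1994, Theorem 6). *Under (L), $Z_n(1)$ converges in distribution to a random matrix $Z$. For every symmetric matrix $M$,*
$$
\operatorname{Var}\operatorname{tr}(MZ_n(1))\to\operatorname{Var}\operatorname{tr}(MZ)=\frac{\operatorname{tr}((ML)^2)}{d(4d-1)}.
$$
*For every vector $w\ne0$, the process $w^tZ_n(\cdot)w$ converges weakly in $D[0,1]$ to $w^tLw\,(d(4d-1))^{-1/2}R$.*

Under (F), put $|z|_L^2=z^tL^{-1}z$ and $Q=[1,\infty)^2$. Let $z_*$ be the unique minimizer of $|z|_L$ on $Q$, and set
$$
\mu=|z_*|_L^2,\qquad w=L^{-1}z_*,\qquad c_d=\frac{\sin(\pi d)}{\pi}B(1-d,1-d),\qquad \kappa=2d\,c_d\,\mu .
$$

## 3. Ordinal pattern dependence

The ordinal pattern $\Pi(x_0,\dots,x_h)$ is the permutation $(\pi_0,\dots,\pi_h)$ with $x_{\pi_0}\ge\dots\ge x_{\pi_h}$. Let $X^{(1)},X^{(2)}$ have increments $X_j^{(a)}-X_{j-1}^{(a)}=Y_j^{(a)}$. Under (R), ties have probability zero. Put
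$$
I_j=\mathbf 1\big\{\Pi(X^{(1)}_{j-1},\dots,X^{(1)}_{j+h-1})=\Pi(X^{(2)}_{j-1},\dots,X^{(2)}_{j+h-1})\big\},\qquad p_h=\mathbb E I_1,\qquad \hat p_n=\frac1n\sum_{j=1}^nI_j .
$$
Thus $n$ counts the windows. The indicator $I_j$ is a function of
$$
Y_{j,h}=(Y_j^{(1)},\dots,Y_{j+h-1}^{(1)},Y_j^{(2)},\dots,Y_{j+h-1}^{(2)})^t\sim\mathcal N(0,\Sigma_h).
$$
This function is almost everywhere even, because a change of sign reverses both patterns. The event $A_h=\{I_1=1\}$ satisfies
$$
\{Y_j^{(1)}>0,\ Y_j^{(2)}>0,\ 1\le j\le h\}\subset A_h\subset B_h:=\{Y_j^{(1)}Y_j^{(2)}\ge0,\ 1\le j\le h\}.\tag{1}
$$

Following Nüßgen and Schnurr, we define
$$
\alpha_h=\Sigma_h^{-1}\,\mathbb E\big[(I_1-p_h)Y_{1,h}Y_{1,h}^t\big]\,\Sigma_h^{-1}.
$$
Let $\tilde\alpha_h^{(a,b)}$ be the sum of the entries in the $(a,b)$-th $h\times h$ block of $\alpha_h$, and let $\tilde\alpha_h=(\tilde\alpha_h^{(a,b)})_{a,b\in P^*}$. In our normalization, their theorem says that for fixed $h$
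$$
n^{1-2d}(\hat p_n-p_h)\xrightarrow{\mathcal D}\tfrac12\operatorname{tr}(\tilde\alpha_hZ).\tag{2}
$$

### 3.1. Limit theorem for the estimator of $p_h$ in case of growing pattern length

Let $h=h_n$, and define the remainder $\Delta_n$ by
$$
\sum_{j=1}^{\lfloor nt\rfloor}(I_j-p_h)=\tfrac12n^{2d}\operatorname{tr}\big(\tilde\alpha_hZ_n(t)\big)+\Delta_n(t).\tag{3}
$$

**Theorem 3.1.** *Assume (L) and (R). Let $h=h_n$ be any sequence of pattern lengths with $\log(1/p_h)/\log n\to\theta\in[0,\infty]$.*

*(i) If $\theta<4d-1$, there is $\delta>0$ such that*
$$
\Big\|\sup_{0\le t\le1}|\Delta_n(t)|\Big\|_2=O(p_h\,n^{2d-\delta}).
$$

*(ii) If $4d-1\le\theta<1$, then $\sigma_n^2:=\operatorname{Var}\Delta_n(1)=n^{1-\theta+o(1)}$ and*
$$
\big(Z_n(1),\,\Delta_n(1)/\sigma_n\big)\xrightarrow{\mathcal D}(Z,N),
$$
*where $N$ is standard normal and independent of $Z$. If $4d-1<\theta<1$, then $\operatorname{Var}(n\hat p_n)\sim\sigma_n^2$ and $(\hat p_n-p_h)/\sqrt{\operatorname{Var}\hat p_n}\xrightarrow{\mathcal D}N$.*

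*(iii) If $\theta>1$, then $\mathbb P(\hat p_n=0)\to1$.*

The proof is in Appendix B. For constant $h$ we have $\theta=0$, so (i) recovers (2), now with a polynomially small remainder uniformly in $t$. Part (ii) shows that the exponent $4d-1$ is sharp.

### 3.2. Limit theorem for the estimator of $p_h$ in case of equal memory parameters

To turn (i) into a limit theorem for $h\to\infty$, we need the size and direction of $\tilde\alpha_h$.

**Theorem 3.2.** *Assume (L) and (F). As $h\to\infty$,*
$$
\log(1/p_h)\sim\kappa\,h^{1-2d}\log h\qquad\text{and}\qquad \frac{\tilde\alpha_h}{h^{1-2d}\,p_h\log(1/p_h)}\to\frac{2c_d}{\mu}\,ww^t .
$$

The proof is in Appendix C. By the variance formula of Theorem 2.1, it follows that the limit in (2) is non-degenerate for every sufficiently large fixed $h$. We now come to the main result.

**Theorem 3.3.** *Assume (L) and (F). Let $h=h_n\to\infty$ with $\kappa h^{1-2d}\log h/\log n\to\theta\in[0,\infty]$.*

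*(a) If $\theta<4d-1$, then in $D[0,1]$*
$$
\frac{(n/h)^{1-2d}}{p_h\log(1/p_h)}\cdot\frac1n\sum_{j=1}^{\lfloor nt\rfloor}(I_j-p_h)\xrightarrow{\mathcal D}\frac{c_d}{\sqrt{d(4d-1)}}\,R(t).
$$

*(b) If $\theta=4d-1$, every subsequential limit of $(\hat p_n-p_h)/\sqrt{\operatorname{Var}\hat p_n}$ has the form $sR(1)+\sqrt{1-s^2}\,N$, with $s\in[0,1]$ and $N$ independent of $R(1)$.*

*(c) If $4d-1<\theta<1$, then $(\hat p_n-p_h)/\sqrt{\operatorname{Var}\hat p_n}\xrightarrow{\mathcal D}N$.*

*(d) If $\theta>1$, then $\mathbb P(\hat p_n=0)\to1$.*

*Proof.* By Theorem 3.2, $\theta$ is the same number as in Theorem 3.1. This gives (c) and (d).

Now divide (3) by $n^{2d}h^{1-2d}p_h\log(1/p_h)$. By Theorem 3.2, the first term on the right becomes $\operatorname{tr}(M_nZ_n(t))$ with $M_n\to(c_d/\mu)ww^t$. By polarization and Theorem 2.1, $\sup_t\|Z_n(t)\|$ is bounded in probability. Since $w^tLw=\mu$, this term converges to the limit in (a), and its variance at $t=1$ converges as well. In case (a), the remainder is negligible by Theorem 3.1(i).

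In case (b), Theorem 3.1(ii) shows that the two terms of (3) at $t=1$, each divided by its standard deviation, converge jointly to the independent pair $(R(1),N)$. The second moments of both coordinates converge, so their product is uniformly integrable and their correlation tends to zero. This proves (b). $\square$

**Remark 3.1.** Put
$$
H_n=\Big(\frac{(1-2d)\log n}{\kappa\log\log n}\Big)^{1/(1-2d)}.
$$
If $h_n/H_n\to x$, then $\theta=x^{1-2d}$. The change from a Rosenblatt limit to a normal limit therefore occurs at $h_n\sim(4d-1)^{1/(1-2d)}H_n$. Coincidences disappear at $h_n\sim H_n$.

## 4. Example: fractional Gaussian noise

Consider the model simulated by Nüßgen and Schnurr:
$$
Y^{(1)}=U^{(1)},\qquad Y^{(2)}=\psi U^{(1)}+\sqrt{1-\psi^2}\,U^{(2)},\qquad|\psi|<1.
$$
Here $U^{(1)},U^{(2)}$ are independent fractional Gaussian noises with Hurst parameter $d+\frac12>\frac34$. Conditions (L) and (F) hold with $L_{1,1}=L_{2,2}=d(2d+1)$ and $L_{1,2}=\psi L_{1,1}$. Hence $z_*=(1,1)^t$ and
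$$
\kappa=\frac{4c_d}{(1+\psi)(2d+1)}.
$$
A larger correlation $\psi$ moves both thresholds to longer patterns. It has no effect on the limit in Theorem 3.3(a).

## 5. Conclusion and outlook

We have determined the range of pattern lengths in which the non-central approximation of $\hat p_n$ is valid, and shown that a central limit theorem takes over beyond it. Two cases remain open. For $d_1\ne d_2$, Theorem 3.1 applies, but we have no asymptotics for $p_h$ and $\tilde\alpha_h$. As in (2), the leading term may then vanish. We also do not treat the boundary $\theta=1$, where the expected number of coincidences is $n^{o(1)}$.

# Technical Appendix

## A. Preliminary results

In Appendices A and B we assume (L) and (R). Put $\rho(k)=(1+|k|)^{2d-1}$, so that $|r^{(a,b)}(k)|\le C\rho(k)$ for all $k\in\mathbb Z$.

**Lemma A.1.** *(a) For finite $S\subset\mathbb Z$, the covariance matrix of $(Y_j)_{j\in S}$ has smallest eigenvalue at least $c|S|^{-2}$.*

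*(b) We have $p_h\le C\exp(-ch^{1-2d})$.*

*Proof.* (a) Let $(v_j)$ be supported on $S$. Since $\lambda^2\ge|1-e^{i\lambda}|^2$, condition (R) gives
$$
\operatorname{Var}\sum_j v_j^tY_j\ge c\sum_i|v_i-v_{i-1}|^2 .
$$
Each $j\in S$ lies within $|S|$ steps of a point outside $S$. Hence $|v_j|^2\le|S|\sum_i|v_i-v_{i-1}|^2$. Summing over $j\in S$ proves (a).

(b) The spectral density of $(Y_{2j})$ is $\frac12(F(\lambda/2)+F(\lambda/2+\pi))\ge c\,\mathrm{Id}$. Thus $(Y_{2j})_{1\le j\le h/2}$ has the law of $G+W$, where $G$ is Gaussian and independent of the i.i.d. $\mathcal N(0,c\,\mathrm{Id})$ vectors $W_j$.

The covariance matrix of $G$ has norm at most $Ch^{2d}$, and $\mathbb E|G|^2\le h$. Gaussian concentration gives $\mathbb P(|G|^2>4h)\le\exp(-ch^{1-2d})$. If $|G|^2\le4h$, then $|G_j|\le4$ for at least $h/4-1$ indices. Given $G$, the two signs disagree at these indices independently, each time with probability at least $c$. Now apply (1). $\square$

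For the rest of this appendix let $\theta<1$, and write $p=p_h$. By Lemma A.1(b), $h=O((\log n)^{1/(1-2d)})$. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for large $n$.

For a centered Gaussian vector $V$ with density $\varphi$, put $H_\beta=(-1)^{|\beta|}\partial^\beta\varphi/\varphi$. Then $H_\beta(V)$ belongs to the Wiener chaos of order $|\beta|$. If the smallest eigenvalue of $\operatorname{Cov}V$ is at least $ch^{-2}$, hypercontractivity (Janson, 1997, Chapter 5) gives $\|H_\beta(V)\|_s\lesssim s^{|\beta|/2}$ for $s\ge2$ and bounded $|\beta|$. Also, since $p\ge1/n$, Hölder's inequality gives for every random variable $\Xi$
$$
\mathbb E\,I_j|\Xi|\le e\,p\,\|\Xi\|_{\log n}.\tag{4}
$$

The entries of $\alpha_h$ are the numbers $\mathbb E\,I_1H_\beta(Y_{1,h})$ with $|\beta|=2$. By (4), they are $\lesssim p$ in absolute value. Decompose
$$
I_j=p+q_j+g_j,\qquad q_j=\tfrac12\big(Y_{j,h}^t\alpha_hY_{j,h}-\mathbb E\,Y_{j,h}^t\alpha_hY_{j,h}\big).
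$$
Here $q_j$ is the projection of $I_j$ onto the second chaos, and $\|q_j\|_s\lesssim sp$. Since $I_j$ is even, $g_j$ is orthogonal to all chaoses of order at most three.

Fix a symmetric matrix $M$ and put $f_j=\sum_{a,b\in P^*}M_{a,b}(Y_j^{(a)}Y_j^{(b)}-r^{(a,b)}(0))$. Let $\Phi$ be a product of $k$ factors of type $g$ and $l$ factors of type $f$. Let $V$ list the distinct coordinates in the corresponding windows. For bounded $k$, $l$ and $|\beta|$,
$$
|\mathbb E\,\Phi H_\beta(V)|\lesssim p^{\min(k,1)}.\tag{5}
$$
For $k=0$ this is Hölder's inequality. For $k\ge1$, insert $g_j=I_j-p-q_j$ and multiply out. Each term contains either an indicator, to which (4) applies, or a factor $p$ or $q_j$.

Now fix $\ell\in\mathbb N$ and $\varepsilon\in(0,1)$, and put $m=n^\varepsilon$. Consider a product of $\ell$ factors of type $g$ or $f$ with indices in $\{1,\dots,n\}$. Link two factors if their indices differ by at most $m$, and call the connected components *clusters*. For a cluster $\mathsf c$, let

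- $t_{\mathsf c}$ be its smallest index,
- $k_{\mathsf c}$ and $l_{\mathsf c}$ be its numbers of factors of type $g$ and $f$,
- $\Phi_{\mathsf c}$ be the product of its factors.

**Lemma A.2.** *There is $J=J(\ell,\varepsilon)>\ell$ such that, uniformly in the indices,*
$$
\mathbb E\prod_{\mathsf c}\Phi_{\mathsf c}=\sum_{\mathcal G}e(\mathcal G)+O(n^{-\ell-1}).
$$
*The sum runs over the loopless multigraphs on the clusters with fewer than $J$ edges, and its terms have the following properties.*

*(a) We have $|e(\mathcal G)|\lesssim\prod_{\mathsf c}p^{\min(k_{\mathsf c},1)}\prod_{\text{edges }\mathsf c\mathsf c'}\rho(t_{\mathsf c}-t_{\mathsf c'})$.*

*(b) The term vanishes if some cluster is a single $g$ of degree less than $4$, or a single $f$ of degree other than $2$.*

*(c) If $\mathsf c$ is isolated, then $e(\mathcal G)$ is $\mathbb E\Phi_{\mathsf c}$ times the corresponding term for the product without $\Phi_{\mathsf c}$.*

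*Proof.* For large $n$ we have $h\le m/2$, so different clusters depend on disjoint vectors $V_{\mathsf c}$. Write their joint covariance matrix as $D+O$, where $D$ is its block diagonal part. Clusters have diameter at most $\ell m$ and are more than $m$ apart. Hence the entries of $O$ between $\mathsf c$ and $\mathsf c'$ are bounded by $C\rho(t_{\mathsf c}-t_{\mathsf c'})\le Cm^{2d-1}$.

For $\tau\in[0,1]$ let $\varphi_\tau$ be the centered Gaussian density with covariance $D+\tau O$. This matrix is a convex combination of $D$ and $D+O$, so by Lemma A.1(a) its smallest eigenvalue is at least $ch^{-2}$. Put $\Theta(\tau)=\int\varphi_\tau\prod_{\mathsf c}\Phi_{\mathsf c}$. The heat equation for Gaussian densities gives
$$
\Theta^{(i)}(\tau)=\int\prod_{\mathsf c}\Phi_{\mathsf c}\cdot\Big(\frac12\sum_{x,y}O_{x,y}\partial_x\partial_y\Big)^i\varphi_\tau .
$$
Under $\varphi_\tau$ each $V_{\mathsf c}$ keeps its original law. Hölder's inequality and the bound for $H_\beta$ therefore give $|\Theta^{(J)}(\tau)|\lesssim m^{(2d-1)J}$. This is $O(n^{-\ell-1})$ if $J$ is large.

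Expand $\Theta(1)$ by Taylor's formula at $0$. Regard each factor $O_{x,y}$ as an edge between the clusters containing $x$ and $y$, and collect the terms with the same multigraph. Since $\varphi_0$ factorizes, every term is a product of entries of $O$ and of expectations $\mathbb E\,\Phi_{\mathsf c}H_{\beta_{\mathsf c}}(V_{\mathsf c})$ with $|\beta_{\mathsf c}|=\deg\mathsf c$. The number of terms is $\lesssim1$. Thus (a) follows from (5), (b) from the orthogonality of chaoses, and (c) from the product form. $\square$

Put $\Lambda_i=\sum_{|j|\le n}\rho(j)^i$. These numbers decrease in $i$, and
$$
\Lambda_0\le3n,\qquad\Lambda_1\le Cn^{2d},\qquad\Lambda_2\le Cn^{4d-1},\qquad\Lambda_4\lesssim n^{(8d-3)_+}.
$$
Note that $(8d-3)_+<4d-1$.

**Lemma A.3.** *For a loopless multigraph on $\{1,\dots,s\}$,*
$$
\sum_{t_1,\dots,t_s=1}^n\ \prod_{\text{edges }ii'}\rho(t_i-t_{i'})\le\prod_{i=1}^s(\Lambda_0\Lambda_{\deg i})^{1/2}.
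$$

*Proof.* Let $a_i$ be the number of edges from $i$ to smaller vertices. Summing over $t_s,\dots,t_1$ in this order and using Hölder's inequality gives the bound $\prod_i\Lambda_{a_i}$. The reverse order gives $\prod_i\Lambda_{\deg i-a_i}$. Take the geometric mean of the two bounds and use $\Lambda_a\Lambda_b\le\Lambda_0\Lambda_{a+b}$, which also follows from Hölder's inequality. $\square$

## B. Proof of Theorem 3.1

Part (iii) follows from $\mathbb P(\hat p_n>0)\le np_h$. From now on let $\theta<1$. We have
$$
\Delta_n(t)=\sum_{j\le nt}(g_j+q_j'),\qquad q_j'=q_j-\frac12\sum_{a,b\in P^*}\tilde\alpha_h^{(a,b)}\big(Y_j^{(a)}Y_j^{(b)}-r^{(a,b)}(0)\big).
$$

**Step 1: the second chaos.** We claim that for some $\delta>0$ and all $k\le n$,
$$
\mathbb E\Big(\sum_{j\le k}q_j'\Big)^2\lesssim k\,p^2n^{4d-1-\delta}.\tag{6}
$$
For jointly Gaussian centered vectors $V,V'\in\mathbb R^k$ we have
$$
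\operatorname{Var}\sum_jV_jV_j'\le2\operatorname{tr}(\operatorname{Cov}V\operatorname{Cov}V'),\tag{7}
$$
because symmetrization does not increase the norm of $\sum_jV_j\otimes V_j'$.

Let $0\le i,i'<h$. The difference $Y_{j+i}^{(a)}Y_{j+i'}^{(b)}-Y_j^{(a)}Y_j^{(b)}$ telescopes into at most $2h$ products $V_jV_j'$. In each of them, $V$ is a shifted first difference of a component of $Y$, and $V'$ is a shifted component. By (R), $V$ has a bounded spectral density, so the right side of (7) is at most $Ck$.

If $(a,b)\notin P^*\times P^*$, then $d_a+d_b<2d$, and (7) gives
$$
\operatorname{Var}\sum_{j\le k}Y_j^{(a)}Y_j^{(b)}\le2k\sum_{|j|\le n}|r^{(a,a)}(j)r^{(b,b)}(j)|\le Ckn^{4d-1-\delta}.
$$
The variable $q_j'$ is a combination of $O(h^3)$ centered terms of these two kinds, with coefficients $\lesssim p$. This proves (6).

**Step 2: proof of (i).** By (5), $|\mathbb Eg_jg_{j'}|\lesssim p$ for all $j,j'$. For $|j-j'|>m$, Lemma A.2 gives $|\mathbb Eg_jg_{j'}|\lesssim p^2\rho(j-j')^4+n^{-3}$. Hence
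$$
\mathbb E\Big(\sum_{j\le k}g_j\Big)^2\lesssim k(mp+p^2\Lambda_4),\qquad k\le n.
$$
Choose $\varepsilon<4d-1-\theta$. After decreasing $\delta$, (6) then holds with $g_j+q_j'$ in place of $q_j'$.

The Rademacher–Menshov inequality (Serfling, 1970) states that a stationary sequence whose partial sums satisfy $\mathbb ES_k^2\le kb$ for $k\le n$ has $\mathbb E\max_{k\le n}S_k^2\le(\log_22n)^2nb$. Applying it proves (i).

**Step 3: joint moments.** Let $4d-1\le\theta<1$. Put
$$
T_n=\sum_{j\le n}g_j,\qquad U_n=\sum_{j\le n}f_j=n^{2d}\operatorname{tr}(MZ_n(1)).
$$
Fix $k,l\ge0$, multiply out $\mathbb E\,T_n^kU_n^l$, and apply Lemma A.2 to every summand. The remainders add up to $O(1/n)$.

Group the other terms according to the partition of the factors into clusters and according to the multigraph. There are boundedly many groups. Given the numbers $t_{\mathsf c}$, the indices can be chosen in $O(m^{k+l})$ ways. By Lemmas A.2 and A.3, the absolute values of the terms in one group add up to
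$$
\lesssim(np)^{k/2}n^{2dl}\,m^{k+l}\prod_{\mathsf c}\omega_{\mathsf c},\qquad \omega_{\mathsf c}=\frac{p^{\min(k_{\mathsf c},1)}(n\Lambda_{\deg\mathsf c})^{1/2}}{(np)^{k_{\mathsf c}/2}\,n^{2dl_{\mathsf c}}}.
$$
By Lemma A.2(b), only the following clusters occur in non-zero terms.

| Cluster | Bound for $\omega_{\mathsf c}$, up to a constant |
|---|---|
| $k_{\mathsf c}\ge3$ | $(np)^{-1/2}$ |
| $k_{\mathsf c}\in\{1,2\}$, $l_{\mathsf c}\ge1$ | $n^{1/2-2d}$ |
| $k_{\mathsf c}=0$, $l_{\mathsf c}\ge2$ | $n^{1-4d}$ |
| a single $g$, degree at least $4$ | $(p\Lambda_4)^{1/2}$ |
| a pair of $g$'s, degree at least $1$ | $n^{d-1/2}$ |
| an isolated pair of $g$'s | $1$ |
| a single $f$, degree $2$ | $1$ |

The first five bounds are $O(n^{-\eta})$ for some $\eta\in(0,1)$ that depends only on $d$ and $\theta$. For the fourth, this uses $\theta\ge4d-1>(8d-3)_+$. Choose $\varepsilon<\min\{\theta,\eta/(k+l+2)\}$. Then every group containing one of the first five types contributes $o((np)^{k/2}n^{2dl})$.

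In the remaining terms, the $g$'s form isolated pairs and the $f$'s are singletons. In particular, $k$ is even. Let $\mathcal M_l$ be the sum of the remaining terms in the case $k=0$, and put
$$
s_n^2=\sum_{j,j'\le n,\ |j-j'|\le m}\mathbb Eg_jg_{j'}.
$$
Suppose we drop the requirement that each pair lies more than $m$ away from all other clusters. By Lemma A.2(c), each of the $(k-1)!!$ pairings then contributes exactly $s_n^k\mathcal M_l$.

For fixed positions of the $f$'s, dropping the requirement adds $O(m^2(nm)^{k/2-1})$ configurations of pairs, each of weight $\lesssim p^{k/2}$. By Lemma A.3, the absolute values of the terms of $\mathcal M_l$ add up to $\lesssim n^{2dl}$. The resulting error is $\lesssim(np)^{k/2}n^{2dl}m^{k/2+1}/n$, which is negligible. Consequently,
$$
\mathbb E\,T_n^kU_n^l=\mathbb E[N^k]\,s_n^k\,\mathcal M_l+o\big((np)^{k/2}n^{2dl}\big).\tag{8}
$$

**Step 4: proof of (ii).** By orthogonality,
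$$
\mathbb Eg_jg_{j'}=\mathbb EI_jI_{j'}-p^2-\mathbb Eq_jq_{j'}.
$$
The first term is non-negative and equals $p$ for $j=j'$. The other two are $\lesssim p^2$ in absolute value. Since $\varepsilon<\theta$, we obtain
$$
(1-o(1))\,np\le s_n^2\lesssim nmp .
$$
Formula (8) with exponents $(2,0)$ gives $\operatorname{Var}T_n\sim s_n^2$. As $\varepsilon$ can be arbitrarily small, $\operatorname{Var}T_n=n^{1-\theta+o(1)}$. With exponents $(0,l)$ it gives $\mathcal M_l=\mathbb EU_n^l+o(n^{2dl})$.

Hypercontractivity yields $\|n^{-2d}U_n\|_l\le Cl$. Hence the moments of $n^{-2d}U_n$ converge to those of $\operatorname{tr}(MZ)$, and the latter has a finite moment generating function near zero. By (8), all joint moments of $(T_n/\sqrt{\operatorname{Var}T_n},\,n^{-2d}U_n)$ converge to those of the independent pair $(N,\operatorname{tr}(MZ))$. These moments determine the law. Since $M$ was arbitrary, the Cramér–Wold device gives joint convergence with $Z_n(1)$.

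By (6), $\|\Delta_n(1)-T_n\|_2^2\lesssim p^2n^{4d-\delta}$, and this is smaller than $np$ by a power of $n$. So $T_n$ may be replaced by $\Delta_n(1)$. Finally, the first term in (3) has $L^2$-norm $\lesssim pn^{2d}$, and is therefore $o(\sigma_n)$ in $L^2$ if $\theta>4d-1$. $\square$

## C. Proof of Theorem 3.2

The proof shows that, given $A_h$, the increments stay close in mean square to one of the two levels $\pm\sqrt{4d\log h}\,z_*$. Put
$$
u=\sqrt{4d\log h},\qquad v_h=u^2h^{1-2d},\qquad b_*=c_d\mu/2,\qquad y_h(x)=Y_{\lceil hx\rceil}/u .
$$
Then $b_*v_h=\kappa h^{1-2d}\log h$. We regard $y_h$ as an element of $L^2=L^2([0,1];\mathbb R^2)$, with norm $\|\cdot\|$ and closed unit ball $\mathbb B$.

We use standard facts about Riesz potentials (Landkof, 1972). Let $\mathcal H$ be the homogeneous Sobolev space of order $d$. It consists of the functions $\phi\in L^{2/(1-2d)}(\mathbb R)$ with finite energy
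$$
\mathcal E(\phi)=\frac1{2\pi\gamma_d}\int|\lambda|^{2d}|\hat\phi(\lambda)|^2d\lambda=C_d\iint\frac{|\phi(x)-\phi(y)|^2}{|x-y|^{1+2d}}\,dx\,dy,
$$
and it is a Hilbert space with inner product $\mathcal E(\cdot,\cdot)$. For $\psi\in L^2[0,1]$, the potential $\mathcal U\psi(x)=\int_0^1|x-y|^{2d-1}\psi(y)\,dy$ lies in $\mathcal H$, and $\mathcal E(\phi,\mathcal U\psi)=\int_0^1\phi\psi$. The equilibrium density
$$
\nu(x)=\frac{\sin(\pi d)}\pi\,(x(1-x))^{-d}
$$
lies in $L^2[0,1]$ and satisfies $\mathcal U\nu=1$ on $[0,1]$. Thus $\mathcal E(\mathcal U\nu)=\int_0^1\nu=c_d$. For $\phi\in\mathcal H^2$, let $\mathcal E_L(\phi)$ be the energy with $|\phi(x)-\phi(y)|_L^2$ in the numerator.

Let $E_h$ be the $2h\times2$ matrix whose columns are the indicators of the two blocks of $Y_{1,h}$. Put
$$
\xi=E_h^t\Sigma_h^{-1}Y_{1,h},\qquad K_h=\operatorname{Cov}\xi=E_h^t\Sigma_h^{-1}E_h .
$$
Since $\tilde\alpha_h=E_h^t\alpha_hE_h$, we have
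$$
\tilde\alpha_h/p_h=\mathbb E[\xi\xi^t\mid A_h]-K_h.\tag{9}
$$

**Step 1: a lower bound for $p_h$.** We first show that for $z\in\mathbb R^2$,
$$
\limsup_{h\to\infty}h^{2d-1}z^tK_hz\le c_d|z|_L^2.\tag{10}
$$
For scalar series, the asymptotics of $K_h$ go back to Adenstedt (1974).

Dilate $\mathcal U\nu$ slightly about $\frac12$, apply the map $x\mapsto(x-\eta)_+/(1-\eta)$ with small $\eta$, and mollify. This produces $\phi\in C_c^\infty(\mathbb R)$ with $\phi=1$ on $[0,1]$ and $\mathcal E(\phi)\le c_d+\varepsilon$, for any given $\varepsilon>0$. Let $\hat\phi_h(\lambda)=\sum_j\phi(j/h)e^{-ij\lambda}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$
z^tK_hz=\sup_{a_1,\dots,a_h\in\mathbb R^2}\frac{(\sum_ja_j^tz)^2}{\operatorname{Var}\sum_ja_j^tY_j}\le\frac1{2\pi}\int_{-\pi}^\pi|\hat\phi_h(\lambda)|^2\,z^tF(\lambda)^{-1}z\,d\lambda .
$$
Substitute $\lambda=s/h$. We have $h^{-1}\hat\phi_h(s/h)\to\hat\phi(s)$, and summation by parts bounds this expression by $C/(1+|s|)$ for $|s|\le\pi h$. By (F), $h^{2d}F(s/h)^{-1}$ is bounded by $C|s|^{2d}$ and converges to $\gamma_d^{-1}|s|^{2d}L^{-1}$. By dominated convergence, the right side equals $h^{1-2d}(\mathcal E(\phi)|z|_L^2+o(1))$. This proves (10).

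Let $S=(-u,u)^{2h}$. By (1), $A_h$ occurs whenever $Y_{1,h}\in S+uE_hz_*$. Since $S$ is symmetric, the Cameron–Martin formula and Jensen's inequality give
$$
p_h\ge\exp\big(-\tfrac12u^2z_*^tK_hz_*\big)\,\mathbb P(Y_{1,h}\in S).
$$
By the inequality of Šidák (1967), the last probability is at least the product of its marginal probabilities. It is therefore at least $(1-h^{-2d})^{2h}=e^{-o(v_h)}$. With (10), we obtain
$$
p_h\ge\exp\big(-(b_*+o(1))v_h\big).\tag{11}
$$

**Step 2: a large deviation bound.** For $b>0$ put $\mathcal K_b=\{\phi|_{[0,1]}:\mathcal E_L(\phi)\le2b\}$. We claim that $\mathcal K_b$ is compact in $L^2$, and that for $\eta>0$ and large $h$
$$
\mathbb P\big(\operatorname{dist}(y_h,\mathcal K_b)>\eta\big)\le e^{-bv_h}.\tag{12}
$$

The covariance operator of $y_h$ is $\mathcal C_h/v_h$, where $\mathcal C_h$ has kernel $h^{1-2d}\mathbb E\,Y_{\lceil hx\rceil}Y_{\lceil hy\rceil}^t$. By (L), this kernel is bounded by $C|x-y|^{2d-1}$. It converges to $L|x-y|^{2d-1}$ uniformly away from the diagonal. By Schur's test, $\mathcal C_h$ converges in operator norm to the compact operator $\mathcal C$ with the latter kernel. Hence $\mathcal C_h^{1/2}\to\mathcal C^{1/2}$ in norm.

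The restriction map $\mathcal J:(\mathcal H^2,\mathcal E_L)\to L^2$ has adjoint $\psi\mapsto L\,\mathcal U\psi$, so $\mathcal J\mathcal J^*=\mathcal C$. Polar decomposition gives $\mathcal K_b=\sqrt{2b}\,\mathcal C^{1/2}\mathbb B$, which is compact.

Write $y_h=v_h^{-1/2}\mathcal C_h^{1/2}\zeta$, where $\zeta$ is standard Gaussian in the finite-dimensional space of step functions. Since $\mathbb E\|y_h\|^2=2/u^2$, the set of $\zeta$ with $\|y_h\|\le\eta/2$ has probability at least $\frac12$ for large $h$. By the Gaussian isoperimetric inequality (Borell, 1975), $\zeta$ lies within distance $\sqrt{2bv_h}$ of this set with probability at least $1-e^{-bv_h}$. On that event,
$$
y_h\in\sqrt{2b}\,\mathcal C_h^{1/2}\mathbb B+\tfrac\eta2\mathbb B\subset\mathcal K_b+\eta\mathbb B
$$
for large $h$. This proves (12).

**Step 3: agreement of signs forces a high level.** Define the $1$-Lipschitz functional
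$$
\Psi(\phi)=\int_0^1\min\{1,\operatorname{dist}(\phi(x),Q\cup-Q)\}\,dx,\qquad\phi\in L^2 .
$$
We claim that for $\varepsilon\in(0,1)$, every $b>0$ and large $h$,
$$
\mathbb P\big(B_h,\ \Psi(y_h)>4\varepsilon\big)\le e^{-bv_h}.\tag{13}
$$

Let $\chi$ be a continuous even function on the circle, with values in $[0,1]$, that vanishes near $0$. The Fejér means of $\chi F$ are positive semidefinite and converge uniformly to $\chi F$. Since $F\ge c\,\mathrm{Id}$, they are eventually at most $(1+\eta)F$, for any given $\eta>0$. Dividing such a mean by $1+\eta$ gives a trigonometric polynomial $F_0$ with $0\le F_0\le F$. By the choice of $\chi$ and $\eta$, we can ensure that $\Gamma_0=\frac1{2\pi}\int F_0$ is positive definite with diagonal entries at least $1-\varepsilon$.

We may therefore write $Y=G+W$ with independent stationary Gaussian processes $G$ and $W$, where $W$ has spectral density $F_0$. The process $W$ is $m_0$-dependent for some fixed $m_0$, and $\operatorname{Cov}W_j=\Gamma_0$.

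Call $j\in\{1,\dots,h\}$ *bad* if $G_j\notin(1-\varepsilon)u\,(Q\cup-Q)$. For a bad $j$ there is $x\in\mathbb R^2$ with
$$
G_j+x\in\{z:z_1z_2\le0\},\qquad x^t\Gamma_0^{-1}x\le(1-\varepsilon)u^2 .
$$
If the coordinates of $G_j$ have opposite signs, take $x=0$. Otherwise $|G_j^{(a)}|<(1-\varepsilon)u$ for some $a$, and we take $x=-G_j^{(a)}\Gamma_0e_a/(\Gamma_0)_{a,a}$, where $e_a$ is the $a$-th unit vector.

At least a quarter of the unit disc around $G_j+x$ lies in $\{z_1z_2<0\}$. Hence, for bad $j$ and large $h$,
$$
\mathbb P\big(Y_j^{(1)}Y_j^{(2)}<0\mid G\big)\ge c\exp\big(-\tfrac12(\sqrt{1-\varepsilon}\,u+C)^2\big)\ge h^{-2d+d\varepsilon}.
$$
Suppose that at least $\varepsilon h$ indices are bad. Then at least $\varepsilon h/(m_0+1)$ of them lie in one residue class modulo $m_0+1$, and the corresponding $W_j$ are independent. In this case
$$
\mathbb P(B_h\mid G)\le\exp(-ch^{1-2d+d\varepsilon}).
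$$
Suppose instead that fewer than $\varepsilon h$ indices are bad. If also $\sum_{j\le h}|W_j|^2\le\varepsilon^2u^2h$, then $\Psi(y_h)\le\varepsilon+\sqrt2\varepsilon+\varepsilon<4\varepsilon$. Since $F_0$ is bounded and $u\to\infty$, Gaussian concentration shows that the condition on $W$ fails with probability at most $e^{-h}$. Both $h$ and $h^{1-2d+d\varepsilon}$ are of larger order than $v_h$, so (13) follows.

**Step 4: the upper bound for $p_h$ and the choice of one sign.** Let $\phi\in\mathcal H^2$ satisfy $\Psi(\phi|_{[0,1]})=0$. Then $|\phi|_L\ge\sqrt\mu$ almost everywhere on $[0,1]$, and
$$
\sqrt\mu\,c_d\le\int_0^1|\phi|_L\,\nu=\mathcal E(|\phi|_L,\mathcal U\nu)\le\sqrt{c_d\,\mathcal E(|\phi|_L)}\le\sqrt{c_d\,\mathcal E_L(\phi)} .
$$
The last step is the reverse triangle inequality inside the double integral. Thus $\mathcal E_L(\phi)\ge2b_*$.

If equality holds, the first inequality forces $|\phi|_L=\sqrt\mu$ almost everywhere on $[0,1]$. The last one then forces
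$$
|\phi(x)-\phi(y)|_L=\big||\phi(x)|_L-|\phi(y)|_L\big|=0
$$
for almost all $x,y\in[0,1]$. So $\phi$ equals one of the constants $\pm z_*$ there. We have shown
$$
\mathcal K_b\cap\{\Psi=0\}=\emptyset\quad(b<b_*),\qquad \mathcal K_{b_*}\cap\{\Psi=0\}\subset\{z_*,-z_*\}.\tag{14}
$$

Let $\mathcal F\subset L^2$ be closed and disjoint from $\mathcal K_b\cap\{\Psi=0\}$. As $\varepsilon\downarrow0$, the compact sets $\mathcal F\cap\mathcal K_{b+\varepsilon}\cap\{\Psi\le4\varepsilon\}$ decrease to the empty set, so one of them is empty. For this $\varepsilon$, the closed set $\mathcal F\cap\{\Psi\le4\varepsilon\}$ has positive distance from $\mathcal K_{b+\varepsilon}$. By (12) and (13), for large $h$,
$$
\mathbb P(B_h,\ y_h\in\mathcal F)\le2e^{-(b+\varepsilon)v_h}.
$$
By (14), we may apply this with $\mathcal F=L^2$ and any $b<b_*$. Together with (1) and (11), this gives
$$
\log(1/p_h)\sim b_*v_h,\tag{15}
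$$
which is the first assertion of the theorem. We may also apply it with $b=b_*$ and $\mathcal F=\{\phi:\min_\pm\|\phi\mp z_*\|\ge\eta\}$. Dividing by $p_h$ and using (11), we obtain for every $\eta>0$
$$
\mathbb P\big(\min_\pm\|y_h\mp z_*\|\ge\eta\ \big|\ A_h\big)\to0.\tag{16}
$$

**Step 5: the coefficients.** For a centered Gaussian variable $\zeta$ with variance $s^2$ we have $\mathbb P(|\zeta|>st\mid A_h)\le\min\{1,2e^{-t^2/2}/p_h\}$. Integrating and using (15) gives
$$
\mathbb E[|\zeta|^k\mid A_h]\le C_k(s^2v_h)^{k/2}.\tag{17}
$$

We compare $\xi$ with
$$
\xi'=uh^{1-2d}L^{-1}\int_0^1y_h(x)\nu(x)\,dx .
$$
Since $\mathbb E\,\xi Y_j^t=\mathrm{Id}$ for $1\le j\le h$, we have $\mathbb E\,\xi(\xi')^t=h^{1-2d}c_dL^{-1}$. Since $\mathcal C_h\to\mathcal C$, we also have $\operatorname{Cov}\xi'=h^{1-2d}(c_dL^{-1}+o(1))$. By (10),
$$
0\le\mathbb E|\xi-\xi'|^2=\operatorname{tr}K_h-h^{1-2d}\big(c_d\operatorname{tr}L^{-1}+o(1)\big)\le o(h^{1-2d}).
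$$
Thus (17) gives $\mathbb E[|\xi-\xi'|^2\mid A_h]=o(u^2h^{2-4d})$.

By (16) and $\nu\in L^2[0,1]$, the distance from $\xi'/(uh^{1-2d})$ to the set $\{c_dw,-c_dw\}$ tends to zero in conditional probability. By (17), the conditional fourth moments of $\xi'/(uh^{1-2d})$ are bounded. Therefore
$$
\mathbb E[\xi\xi^t\mid A_h]=u^2h^{2-4d}\big(c_d^2\,ww^t+o(1)\big).
$$
The matrix $K_h=O(h^{1-2d})$ is negligible in comparison, so (9) yields
$$
\tilde\alpha_h/p_h=h^{1-2d}v_h\big(c_d^2\,ww^t+o(1)\big).
$$
Since $c_d^2/b_*=2c_d/\mu$, the second assertion follows from (15). $\square$
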